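# A Short Proof of the Time-Energy Tradeoff for Neural Automata

Claude

*Autonomous unpublished manuscript*

**Keywords:** Recurrent network, finite automaton, energy complexity, exact threshold gate

## Abstract

The energy of a recurrent network of threshold neurons is the largest number of neurons that ever fire together. Šíma (2014) proved that $s=\Theta(\sqrt m)$ neurons can simulate any deterministic automaton with $m$ states in energy $O(e)$ and time $O(s/e)$ per input bit, whenever $e=\Omega(\log s)$ and $e=O(s)$. We give a short, self-contained proof. After sorting, each row of the transition table becomes a difference of two injective integer functions. A transition then reduces to $O(\sqrt m)$ linear equality tests, at most ten of which succeed, and the network performs these tests $e$ at a time. The argument also removes the assumption $e=\Omega(\log s)$, so constant energy is attainable at size $\Theta(\sqrt m)$.

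## 1 Introduction

Spikes are metabolically expensive, and only a small fraction of cortical neurons can be active at once (Lennie, 2003). This led Uchizawa et al. (2006) to treat the number of firing gates in a threshold circuit as a computational resource, called energy. Šíma (2014) carried the measure over to recurrent networks, whose basic task is to simulate finite automata.

With one neuron per transition, an automaton with $m$ states can be simulated in size $O(m)$ and constant energy (Minsky, 1967). The size was reduced to $O(m^{3/4})$ (Dewdney, 1977; Alon et al., 1991) and then to the optimal order $\sqrt m$ (Indyk, 1995; Horne & Hush, 1996), without regard to energy. The main theorem of Šíma (2014) shows that at this size, energy can be traded for time.

The only earlier proof known to us is Šíma's, which is also outlined in Šíma (2013, 2015). It writes states in binary and reworks the circuit synthesis of Lupanov (1973). The arguments of the transition function are divided into three groups of carefully tuned lengths. Output bits are packed into words, each word is expressed as the bitwise parity of two injective functions, and a further layer extracts the required bits.

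We avoid binary codes altogether. A state is a row and a column of a square grid, each marked by one active neuron, and integer subtraction takes the place of parity. A whole coordinate of the next state is then a *linear* function of the outputs of two table lookups. The tuned parameters, the monomial layer, the packing and the bit extraction all become unnecessary. What remains is one three-neuron gadget, repeated and driven by a clock.

Several ingredients are borrowed. The reduction to two injective functions, and their evaluation by storing the inverses in the weights of opposite inequalities, are Lupanov's ideas, which we know from Šíma's account. Releasing blocks of neurons by a chain of control units is due to Šíma. The row-and-column code goes back to Dewdney (1977), and Indyk (1995) uses a variant of it; see Cotterell et al. (2023) for an exposition. Our contribution is to join this code to an integer form of Lupanov's decomposition, obtained by sorting. No earlier result is assumed in the proof.

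Section 2 fixes the model, and section 3 states the theorem. Section 4 decomposes the transition table, and section 5 builds the network. Section 6 recalls why the size is optimal, and section 7 concludes.

## 2 Neural Networks as Language Acceptors

A *network* of *size* $s$ has $s$ neurons with states $y_j(t)\in\{0,1\}$ at times $t=0,1,2,\dots$. It is given by an initial state, integer weights $w(i,j)$ (loops are allowed) and integer thresholds $\theta(j)$, and it evolves by the rule
$$
y_j(t+1)=1 \quad\text{iff}\quad \sum_i w(i,j)\,y_i(t)\ge\theta(j).
$$
Thus a neuron is specified by a linear inequality with integer coefficients. We use the same symbol for a neuron and its state. Šíma's model also allows a prescribed schedule of partial updates. We need only the *fully parallel* case above.

A neuron in state 1 is *active*. The *energy* of the network is the maximum number of simultaneously active neurons, over all inputs and times.

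A binary word $x_1\dots x_n$ is supplied through an externally controlled neuron $\mathrm{in}$, with $\mathrm{in}(\tau(i-1))=x_i$. The integer $\tau\ge1$ is the *time overhead*. Our construction ignores the state of $\mathrm{in}$ at all other times. The network *simulates* an automaton $A$ if, for every word of every length $n\ge0$, a designated neuron $\mathrm{out}$ is active at time $\tau n$ exactly when $A$ accepts the word.

We write $[n]=\{0,\dots,n-1\}$.

## 3 The Time-Energy Tradeoff at Optimal Size

**Theorem 1.** *Let $A$ be a deterministic finite automaton over $\{0,1\}$ with $m$ states, and let $s=105\lfloor\sqrt m\rfloor+111$. For every integer $e\ge1$, there is a network of size $s$ that simulates $A$ with time overhead $\tau\le s/e+6$ and energy at most $2e+22$. Its weights and thresholds have absolute value $O(m)$.*

For $e=O(s)$, this gives size $\Theta(\sqrt m)$, time overhead $O(s/e)$ and energy $O(e)$. That is Theorem 1 of Šíma (2014), without the hypothesis $e=\Omega(\log s)$.

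**Proof:** The argument occupies sections 4 and 5. We first write the coordinates of the next state as differences of injective functions. This lets us compute a transition with $O(\sqrt m)$ one-bit *cells*, each recording whether a linear equation holds, in such a way that at most ten of the equations hold. A threshold network tests an equation through two opposite inequalities, at least one of which is always true. Energy is therefore spent mainly on the tests in progress, and we run at most $e$ of them at a time.

## 4 The Transition Table Decomposition

Let $\delta$ be the transition function of $A$ and put $k=\lfloor\sqrt m\rfloor+1\ge2$. Since $m\le k^2$, we can give each state $q$ its own pair $(q_1,q_2)\in[k]^2$. Put also $q_3=1$ if $q$ is accepting, and $q_3=0$ otherwise. For $r\in\{1,2,3\}$ and $i\in[k]$, define $f_{r,i}:[2k]\to[k]$ by
$$
f_{r,q_1}(q_2+kx)=\delta(q,x)_r\qquad\text{for all states } q \text{ and all } x\in\{0,1\}, \tag{1}
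$$
and let all values not fixed by (1) be 0.

**Lemma 1.** *Every function $f:[2k]\to[k]$ equals $g-h$ for some injective functions $g,h:[2k]\to[3k]$.*

**Proof:** List the elements of $[2k]$ as $z_0,\dots,z_{2k-1}$ so that $f(z_0)\le\dots\le f(z_{2k-1})$. Put
$$
h(z_j)=j,\qquad g(z_j)=j+f(z_j).
$$
Both values lie in $[3k]$ and increase strictly with $j$. $\square$

Write $f_{r,i}=g_{r,i}-h_{r,i}$ accordingly. We extend the inverses $g_{r,i}^{-1}$ and $h_{r,i}^{-1}$ to all of $[3k]$ by giving them the value $-1$ wherever they are undefined.

## 5 The Network Construction

### 5.1 Equality Tests Compute a Transition

A *cell* is a bit together with a linear equation. *Updating* the cell sets it to 1 if the equation currently holds, and to 0 otherwise. Between updates, the cell keeps its value. We use the following $21k+1$ cells, where $r\in\{1,2,3\}$:

| Group | Cell | Equation |
|---|---|---|
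| I | $X$ | $\mathrm{in}=1$ |
| II | $G_{r,v}$ for $v\in[3k]$ | $\sum_{j\in[k]} j\,S_{2,j}+kX=\sum_{i\in[k]} g_{r,i}^{-1}(v)\,S_{1,i}$ |
| II | $H_{r,v}$ for $v\in[3k]$ | $\sum_{j\in[k]} j\,S_{2,j}+kX=\sum_{i\in[k]} h_{r,i}^{-1}(v)\,S_{1,i}$ |
| III | $S_{r,v}$ for $v\in[k]$ | $\sum_{u\in[3k]} u\,(G_{r,u}-H_{r,u})=v$ |

A *round* updates every cell once: first group I, then group II, then group III. No cell's equation involves a cell of its own group. Hence the cells of a group may be updated in any order, or several at once, with the same result.

We say that the cells *store* $q$ if the active cells of group III are exactly $S_{1,q_1}$, $S_{2,q_2}$ and $S_{3,q_3}$.

**Lemma 2.** *Suppose the cells store $q$ before a round, and $\mathrm{in}=x$ when $X$ is updated. After the round, the cells store $\delta(q,x)$, and at most ten cells are active.*

**Proof:** The first update gives $X=x$. The equation of $G_{r,v}$ then reads $z=g_{r,q_1}^{-1}(v)$, where $z=q_2+kx\in[2k]$. It holds exactly for $v=g_{r,q_1}(z)$. Likewise, $H_{r,v}$ becomes 1 exactly for $v=h_{r,q_1}(z)$. Once group II has been updated, the left side of the equation of $S_{r,v}$ is therefore
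$$
g_{r,q_1}(z)-h_{r,q_1}(z)=f_{r,q_1}(z)=\delta(q,x)_r .
$$
So $S_{r,v}$ becomes 1 exactly for $v=\delta(q,x)_r$. The three groups end with $x$, six and three active cells, respectively. $\square$

### 5.2 Three Neurons Implement a Cell

Cut each group into as few blocks of at most $e$ cells as possible. List the blocks group by group as $\beta_0=\{X\},\beta_1,\dots,\beta_{b-1}$, and put
$$
\tau=2b=2\left(1+\lceil 18k/e\rceil+\lceil 3k/e\rceil\right)\le 42k/e+6. \tag{2}
$$
The *clock* is a ring of neurons $C_0,\dots,C_{\tau-1}$, each of which copies its predecessor (weight 1, threshold 1). Initially only $C_0$ is active, so $C_j(t)=1$ iff $t\equiv j\pmod\tau$.

Write the equation of a cell $Z$ as $\ell_Z=0$, where $\ell_Z$ is its left side minus its right side. Put $W=5k^2$. The table shows that $|\ell_Z|<W$ for all binary values of the variables. Each cell $Z\in\beta_j$ becomes a neuron $Z$ with two initially inactive *helpers* $Z^+$ and $Z^-$. Their inequalities are
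$$
\begin{aligned}
Z^+&:\quad \ell_Z\ge W(1-C_{2j}),\\
Z^-&:\quad -\ell_Z\ge W(1-C_{2j}),\\
Z&:\quad Z^++Z^-+2Z-2C_{2j}\ge2 .
\end{aligned} \tag{3}
$$

**Lemma 3.** *Let $Z\in\beta_j$, and read congruences modulo $\tau$.*

1. *The helpers of $Z$ can be active only at times $t\equiv 2j+1$.*
2. *If $t\equiv2j$, then $Z(t+1)=0$, and $Z(t+2)=1$ iff $\ell_Z(t)=0$.*
3. *If $t\not\equiv 2j,\,2j+1$, then $Z(t+1)=Z(t)$.*

**Proof:** When $C_{2j}=0$, both helper inequalities fail because $|\ell_Z|<W$. This proves part 1.

Let $t\equiv2j$. At time $t$, the helpers are inactive and $C_{2j}=1$, so $Z(t+1)=0$. At time $t+1$ we have $Z=C_{2j}=0$, so $Z(t+2)=1$ iff both helpers are active at time $t+1$. This happens iff $\ell_Z(t)\ge0$ and $-\ell_Z(t)\ge0$, which proves part 2.

At all remaining times $Z^+=Z^-=C_{2j}=0$, and the inequality of $Z$ reads $2Z\ge2$. This proves part 3. $\square$

### 5.3 Correctness and Complexity of the Network

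Initially, let group III store the start state of $A$, and let all other cells be inactive. Put $\mathrm{out}=S_{3,1}$.

*Correctness.* By lemma 3, the two steps following a time $t\equiv2j$ update block $\beta_j$ and leave all other cells unchanged. Thus the network performs one round between times $\tau(i-1)$ and $\tau i$, and in this round $X$ reads $\mathrm{in}(\tau(i-1))=x_i$. By lemma 2 and induction, the cells at time $\tau n$ store the state reached by $A$ on $x_1\dots x_n$. The neuron $S_{3,1}$ is then active iff that state is accepting.

*Size and time.* There are three neurons per cell, $\tau\le2(21k+1)$ clock neurons and one input neuron. The total is at most $5(21k+1)+1=s$, and we pad to exactly $s$ with neurons that never fire. By (2), $\tau\le s/e+6$. All weights and thresholds are $O(k^2)=O(m)$ in absolute value.

*Energy.* During a round, each cell holds its old value, then 0 for one instant, then its new value. At most ten old values and ten new values equal 1, by lemma 2 and the choice of initial state. So at most 20 cells are active at any time. By lemma 3, all helpers active at a given time belong to one block, so there are at most $2e$ of them. With one clock neuron and the input neuron, the energy is at most $2e+22$. Theorem 1 follows. $\square$

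## 6 The Lower Bound on Size

The word "optimal" in Šíma's theorem refers to known $\Omega(\sqrt m)$ lower bounds. Horne and Hush (1996) prove such a bound when the state is held in $\lceil\log m\rceil$ neurons, and Indyk (1995) proves one for polynomially bounded weights. For completeness, we give the standard counting argument for a class that contains the networks of theorem 1. Here the input neuron holds each bit until the next one arrives.

**Proposition 1.** *Fix $a>0$. Suppose every $m$-state automaton is simulated by a fully parallel network of size at most $s$ whose weights, thresholds and time overhead are at most $m^a$ in absolute value. Then $s=\Omega(\sqrt m)$.*

**Proof:** For $\varphi:\mathbb Z_m\to\mathbb Z_m$, consider the automaton on $\mathbb Z_m$ with $\delta(q,0)=q+1$ and $\delta(q,1)=\varphi(q)$, in which 0 is the start state and the only accepting state. It accepts $0^u10^v$ iff $\varphi(u)+v\equiv0\pmod m$. These automata therefore accept $m^m$ different languages.

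After padding to size $s$, a network's language is determined by its weights, thresholds, initial state, input and output neurons, and time overhead. Hence
$$
m^m\le(2m^a+1)^{s^2+s}\cdot2^s\cdot s^2\cdot m^a=m^{O(s^2)},
$$
which gives $s^2=\Omega(m)$. $\square$

## 7 Conclusions

The time-energy tradeoff for optimal-size neural automata follows from a sorting argument, four families of linear equations and the gadget (3). The logarithmic energy floor in the original theorem came from holding the state in binary. With the row-and-column code, the tradeoff covers the whole range, from constant time overhead at energy $O(\sqrt m)$ to constant energy at time overhead $O(\sqrt m)$. We have not optimized the constants. The energy lower bounds of Šíma (2014) for small time overheads are a separate result and are not treated here.

## References

Alon, N., Dewdney, A.K., & Ott, T.J. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, *38*(2), 495–514.

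Cotterell, R., Svete, A., Meister, C., Liu, T., & Du, L. (2023). *Formal aspects of language modeling*. arXiv:2311.04329.

Dewdney, A.K. (1977). Threshold matrices and the state assignment problem for neural nets. In *Proceedings of the 8th Southeastern Conference on Combinatorics, Graph Theory and Computing* (pp. 227–245).

Horne, B.G., & Hush, D.R. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, *9*(2), 243–252.

Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS 1995, LNCS 900* (pp. 337–348). Berlin: Springer.

Lennie, P. (2003). The cost of cortical computation. *Current Biology*, *13*(6), 493–497.

Lupanov, O. (1973). On the synthesis of threshold circuits. *Problemy Kibernetiki*, *26*, 109–140.

Minsky, M. (1967). *Computation: Finite and infinite machines*. Englewood Cliffs, NJ: Prentice-Hall.

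Šíma, J. (2013). A low-energy implementation of finite automata by optimal-size neural nets. In *Proceedings of ICANN 2013, LNCS 8131* (pp. 114–121). Berlin: Springer.

Šíma, J. (2014). Energy complexity of recurrent neural networks. *Neural Computation*, *26*(5), 953–973.

Šíma, J. (2015). Energy-time tradeoff in recurrent neural nets. In P. Koprinkova-Hristova, V. Mladenov, & N. Kasabov (Eds.), *Artificial neural networks*. Cham: Springer.

Uchizawa, K., Douglas, R., & Maass, W. (2006). On the computational power of threshold circuits with sparse activity. *Neural Computation*, *18*(12), 2994–3008.
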